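\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\res}{\mathfrak{r}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exams}[lemma]{Examples}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Spurious minima in ReLU networks with bias]{Spurious minima in shallow ReLU networks with bias:\\ Persistence, power series \& annihilation}
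\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study the population loss of a shallow student-teacher ReLU network with bias, $d$ Gaussian inputs, $d$ neurons and the identity as target. Field (2026) gave a formula for this loss and numerical evidence that, for a teacher with zero bias, six families of spurious minima survive the addition of bias to the student, with smaller loss. For large $d$ we prove this for $2^d-1$ minima, one for each non-empty set of reversed neurons, and determine the leading term of the decrease. The existence theorem allows unequal non-zero teacher biases and bounds the full Hessian from below independently of $d$. A blow-up of the kernel yields convergent power series in $d^{-1/2}$. Finally, teacher bias can annihilate spurious minima: for a common teacher bias $\gamma>0$, the maximally symmetric family consists of minima if $\gamma<\gamma_*\approx 0.513$ and of saddles if $\gamma>\gamma_*$.
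\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Safran \& Shamir~\cite{SS} gave a computer assisted proof that a bias free student-teacher ReLU network with target $I_d$ has spurious (local but not global) minima for $6\le d\le 20$. Arjevani \& Field used the diagonal action $\Delta S_d$ of the symmetric group to organize such minima into infinite families, and obtained fractional power series (FPS) and Hessian spectra for them~\cite{AF20,AF21,AF21x,AF22}. Along these families each student row converges to a teacher row or to its negative. If $p$ rows are reversed, the family is of \emph{type II} when $p$ is fixed, of \emph{type I} when $d-p$ is fixed, and of \emph{type A} when $p=d$. Huang, Loureiro \& Sarao Mannelli~\cite{HLS} derived reduced equations for general $p$ and studied them numerically. Zimmermann \emph{et al.}~\cite{ZGBL} found a planar teacher with spurious minima at every student width at least three.

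None of this work includes bias. With bias, and $\sigma(y)=\max\{0,y\}$, the loss is
\[
\LL(\WW,\beta)=\frac12\,\EE_{\xx\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^d\sigma(\ww^i\xx-\beta_i)-\sum_{j=1}^d\sigma(\vv^j\xx-\gamma_j)\Big)^2,
\]
where $\ww^i$ and $\vv^j$ are the rows of $\WW$ and $I_d$. Sandbrink \emph{et al.}~\cite{SMMGB} study biased networks experimentally, and analytically for one neuron. The closest earlier work is that of Field~\cite{F}, who expresses $\LL$ in terms of Owen's $T$-function. Taking $\gamma=0$, he finds by high precision computation that six families of critical points extend to the biased network and that the loss always decreases. The existence of FPS is assumed there, and the Hessian transverse to the fixed point space is not analyzed. As he points out, a bias free minimum is generally not critical for the biased loss, and the kernel is not subanalytic where rows become parallel.

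This paper proves the extension and goes beyond these families and beyond zero teacher bias. Let $J$ be a non-empty set of $p$ rows and let $d$ be large.
\begin{enumerate}
\item (Theorem~\ref{thm:exist}.) If the $\gamma_j$ are bounded and either $p/d$ or $\max|\gamma_j|$ is below a constant, there is a spurious minimum with exactly the rows in $J$ reversed. Its Hessian is bounded below independently of $d$, and its loss has order $\big(p+(\sum_{j\in J}\gamma_j)^2\big)/d$.
\item (Theorem~\ref{thm:gain}.) If $\gamma=0$, each of these $2^d-1$ minima attracts a bias free minimum under the gradient flow. The loss strictly decreases, by an amount of order $p/d^2$ whose leading term is found. This gives exact values for constants computed in~\cite{F}.
\item (Theorem~\ref{thm:fps}.) There are convergent power series in $d^{-1/2}$ for type II with any common teacher bias and, if $\gamma=0$, whenever $p$ is an affine function of $d$.
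\item (Theorem~\ref{thm:A}.) For a common teacher bias $\gamma>0$, the type A family has loss of order $d$ and no convergent FPS. It changes from minima to saddles at an explicit $\gamma_*\approx0.513$. So the restrictions in (1) and (3) cannot simply be dropped.
\end{enumerate}

\begin{rems}
(1) No novelty is claimed for the kernel formula~\eqref{eq:kernel}, which follows from Price's theorem~\cite{P}; see also~\cite{R,CS}. Splitting off the affine part of the network is standard (cf.~\cite{ZGJ,ZGBL}), as are the Newton and augmented Lagrangian arguments of Section~\ref{sec:near}. Applying the implicit function theorem in $d^{-1/2}$ on a fixed point space is the method of~\cite{AF21x}. That the kernel should be well behaved on cuspidal regions near parallel rows is suggested in~\cite[\S\S 9.2, 15]{F}.\\
(2) The lower bounds on $d$ are not explicit, so the small values of $d$ tabulated in~\cite{F} are not covered. Over-specified students are not considered. For negative teacher bias, type A minima are shown to exist near $\gamma=0$ and not to exist for $\gamma\le-2/3$, but the transition is not located.
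\end{rems}

The paper is organized as follows. Section~\ref{sec:kernel} treats the kernel. Section~\ref{sec:near} gives an expansion of the loss that is uniform in $d$, and a criterion for a minimum to lie near an approximate solution. Sections~\ref{sec:exist}--\ref{sec:A} prove (1)--(4) in turn.

\section{The kernel and its blow-up}\label{sec:kernel}
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or the Gaussian $L^2$ norm of a function. Let $\phi,\Phi$ be the standard normal density and distribution function, and set
\[
\bP=1-\Phi,\quad \kappa=2/\pi,\quad \phi_0=\phi(0)=\sqrt\kappa/2,\quad \nu=(1-\kappa)/4.
\]
Let $\zeta,\zeta'$ be jointly standard normal with correlation $r$. Define
\[
m(t)=\EE\,\sigma(\zeta-t)=\phi(t)-t\bP(t),\qquad h_t(y)=\sigma(y-t)-m(t)-\bP(t)y .
\]
Then $m'=-\bP$, $m(-t)=m(t)+t$, and $h_t$ is orthogonal to affine functions. For $s=\pm1$,
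\begin{equation}\label{eq:split}
\sigma(s(y-t))=m(st)+s\bP(st)y+h_t(y).
\end{equation}
Put $K(r;t,\gamma)=\EE\,h_t(\zeta)h_\gamma(\zeta')$. Price's theorem~\cite{P} states that $\partial_r\EE f(\zeta)g(\zeta')=\EE f'(\zeta)g'(\zeta')$ for $|r|<1$, with distributional derivatives. Applying it twice gives
\begin{equation}\label{eq:kernel}
\begin{gathered}
\EE\,\sigma(\zeta-t)\sigma(\zeta'-\gamma)=m(t)m(\gamma)+r\bP(t)\bP(\gamma)+K(r;t,\gamma),\\
K=\int_0^r(r-u)\varphi_u\,du,\qquad
\varphi_u=\frac{\exp\big(-\frac{(t+\gamma)^2}{4(1+u)}-\frac{(t-\gamma)^2}{4(1-u)}\big)}{2\pi\sqrt{1-u^2}} .
\end{gathered}
\end{equation}
Finally, let $\dot h_t=\partial_th_t$ and
\[
k(t,\gamma)=\Phi(\min\{t,\gamma\})\bP(\max\{t,\gamma\}),\qquad F_\gamma(a,t)=\tfrac12\|ah_t-h_\gamma\|^2 .
\]

\begin{lemma}\label{lem:K}
The following hold uniformly for bounded $t,\gamma$.
\begin{enumerate}
\item $K$ is analytic for $|r|<1$, and $K=\frac12\phi(t)\phi(\gamma)r^2+O(r^3)$.
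\item For $r=\sqrt{1-\ell^2}$ and $0<\ell\le\frac12$,
\begin{gather*}
K_r=k(t,\gamma)+O(\ell),\qquad K_{rr}=O(1/\ell),\\
K_{rt}=O(1),\qquad K_{tt}=\phi(t)h_\gamma(t)+O(\ell).
\end{gather*}
\item $F_\gamma$ is $C^2$ and its Hessian is locally Lipschitz in $(a,t,\gamma)$. At $(1,\gamma)$ the Hessian is positive definite, and it equals $\nu I$ if $\gamma=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) and the bound on $K_{rr}=\varphi_r$ follow from~\eqref{eq:kernel}. Also $K_r=\mathbb P(\zeta>t,\zeta'>\gamma)-\bP(t)\bP(\gamma)$, which equals $k$ at $r=1$ and has bounded $t$-derivative, and $\int_r^1\varphi_u\,du=O(\ell)$. Next, $K_t=-\EE\,1_{\zeta>t}h_\gamma(\zeta')$, so $K_{tt}=\phi(t)\EE\,h_\gamma(rt+\ell\zeta)$, also for $\ell=0$. Since $h_\gamma$ is Lipschitz, (2) follows. As $\|h_t\|^2$ is an entire function of $t$, the regularity in (3) follows too. The Hessian at $(1,\gamma)$ is the Gram matrix of $h_\gamma$ and $\dot h_\gamma$. These are independent, since the first is continuous and non-zero and the second has a jump. For $\gamma=0$ they are respectively even and odd, each of squared norm $\nu$.
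\end{proof}

The singularity of $K$ at $(r,t)=(1,\gamma)$ is resolved by the substitution $t=\gamma+\ell z$. A superscript $\circ$ on $K$ and its derivatives denotes the value at $(1,\gamma)$.

\begin{prop}\label{prop:blow}
Fix $\gamma$. There are functions $\psi_0,\psi_1,\psi_2$ of $(\ell,z)$, analytic near $\{0\}\times\real$, such that for $\ell>0$ in their domain and $(r,t)=(\sqrt{1-\ell^2},\gamma+\ell z)$,
\[
K_r=K_r^\circ+\ell\psi_0,\quad K=K^\circ+K_t^\circ\ell z+\ell^2\psi_1,\quad K_t=K_t^\circ+K_{tt}^\circ\ell z+\ell^2\psi_2 .
\]
\end{prop}
\begin{proof}
Each of $K,K_r,K_t$ is an entire function of $(r,t)$ plus an expectation $\EE[q\,1_{\zeta>t,\zeta'>\gamma}]$, with $q$ a polynomial in $\zeta,\zeta',t$. Let $2\lambda=\arcsin\ell$ and write $\zeta,\zeta'=\xi\cos\lambda\pm\xi'\sin\lambda$, with $\xi,\xi'$ independent standard normal. Put $w=|\xi'-z\cos\lambda|$. The event $\{\zeta>t,\zeta'>\gamma\}$ is
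\[
\xi>b,\qquad b=(\gamma+\ell z/2+w\sin\lambda)/\cos\lambda .
\]
Integrating over $\xi$ leaves two integrals
\[
\int_0^\infty\phi(z\cos\lambda\pm w)\big[q_1\bP(b)+q_2\phi(b)\big]\,dw,
\]
where $q_1,q_2$ are polynomials in $w$ with coefficients analytic in $(\ell,z)$. For small complex $\ell$ and bounded complex $z$ we have $|b|\le C+w/4$ and $|\bP(b)|+|\phi(b)|\le Ce^{|b|^2}$. The integrands are therefore $O(e^{-w^2/4})$ and the integrals are holomorphic. The required divisibility by $\ell$ and $\ell^2$ follows from Lemma~\ref{lem:K}(2).
\end{proof}

\section{The loss near a partly reversed target}\label{sec:near}
\subsection{Coordinates and critical point equations}
Fix $\emptyset\ne J\subset\{1,\dots,d\}$. Let $p=|J|$ and $\alpha=p/d$, and let $s_i=-1$ for $i\in J$ and $s_i=1$ otherwise. We use coordinates $\theta=(a,t,X)$, where $a\in(0,\infty)^d$, $t\in\real^d$, and $X$ is a matrix with zero diagonal and rows $X_i$ of norm less than one. Put
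\[
c_i=\sqrt{1-|X_i|^2},\quad U=\operatorname{diag}(c_i)+X,\quad G=UU^T-I,\quad g_i=s_ia_i\bP(s_it_i).
\]
With $\uu^i$ the rows of $U$, the student has $\ww^i=s_ia_i\uu^i$ and normalized bias $\bb_i=\beta_i/|\ww^i|=s_it_i$. By~\eqref{eq:split},
\[
\LL=\tfrac12|\CC|^2+E,
\]
where $\CC=(\CC_0,\CC_1)\in\real\times\real^d$ is the affine part of the error,
\[
\CC_0=\sum_i\big(a_im(s_it_i)-m(\gamma_i)\big),\qquad \CC_1=U^Tg-\bP(\gamma),
\]
with $\bP$ applied entrywise, and
\begin{equation}\label{eq:E}
\begin{split}
E={}&\sum_iF_{\gamma_i}(a_i,t_i)+\sum_ia_i\big[K(1;t_i,\gamma_i)-K(c_i;t_i,\gamma_i)\big]\\
&-\sum_{i\ne j}a_iK(X_{ij};t_i,\gamma_j)+\frac12\sum_{i\ne j}a_ia_jK(G_{ij};t_i,t_j).
\end{split}
\end{equation}

Let $(\mu,\rho)=\CC(\theta)$. The derivatives of $\LL$ in $a_i,t_i$ are the derivatives, with $\mu,\rho$ held fixed, of
\begin{equation}\label{eq:at}
\begin{split}
&\tfrac12a_i^2\|h_{t_i}\|^2-a_iK(c_i;t_i,\gamma_i)+\mu a_im(s_it_i)+g_i(U\rho)_i\\
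&\qquad+a_i\sum_{j\ne i}\big[a_jK(G_{ij};t_i,t_j)-K(X_{ij};t_i,\gamma_j)\big].
\end{split}
\end{equation}
The remaining derivatives are
\begin{equation}\label{eq:X}
\begin{gathered}
\partial\LL/\partial X_{ij}=\Xi_{ij}-X_{ij}\Xi_{ii}/c_i,\\
\Xi_{ij}=g_i\rho_j+a_i\sum_{l\ne i}a_lK_r(G_{il};t_i,t_l)U_{lj}-a_iK_r(U_{ij};t_i,\gamma_j).
\end{gathered}
\end{equation}

\subsection{An expansion that is uniform in $d$}
Call $\theta$ \emph{$B$-bounded} if $\|X\|$ and all of $a_i,a_i^{-1},|t_i|,|\gamma_i|$ are at most $B$. In this section constants depend only on $B$. Let $\ve(X)$ be the largest norm of a row or column of $X$. For the minima of interest $\ve(X)$ is small, but $\|X\|$ need not be. So $E$ is approximated by a quartic in $X$, not a quadratic. With $\pi_i=a_i\phi(t_i)$, define for all $d\times d$ matrices $X$
\[
\begin{split}
\QQ(X)={}&\frac12\sum_{i,j}a_i\big[k(t_i,\gamma_i)-\phi(t_i)\phi(\gamma_j)\big]X_{ij}^2\\
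&+\frac14\sum_{i,j}\pi_i\pi_j(X+X^T+XX^T)_{ij}^2 .
\end{split}
\]
Derivatives of $\QQ$ are taken in $X$ only. Tangent vectors are written $\dot\theta=(\dot a,\dot t,Z)$, and $F=\sum_iF_{\gamma_i}(a_i,t_i)$.

\begin{lemma}\label{lem:exp}
If $\theta$ is $B$-bounded and $\ve=\ve(X)<\frac14$, then $E$ is $C^2$ near $\theta$ and
\begin{align*}
D^2E[\dot\theta,\dot\theta]&=D^2F[\dot\theta,\dot\theta]+D^2\QQ[Z,Z]+O(\ve|\dot\theta|^2),\\
DE[\dot\theta]&=DF[\dot\theta]+D\QQ[Z]+O(\ve\|X\||\dot\theta|),\\
E&=F+\QQ+O(\ve\|X\|^2).
\end{align*}
Moreover $D\CC_1[\dot\theta]=Z^Tg+O(|\dot\theta|)$, $D\CC[\dot\theta]=O(\sqrt d\,|\dot\theta|)$ and $D^2\CC[\dot\theta,\dot\theta]=O(|\dot\theta|^2)$.
\end{lemma}
\begin{proof}
Differentiate along a line with direction $\dot\theta$, and put $\omega_i=|\dot a_i|+|\dot t_i|$. Then
\[
\dot c_i=O(|X_i||Z_i|),\qquad \ddot c_i=-(1+O(|X_i|^2))|Z_i|^2 .
\]
The claims about $\CC$ follow, since $U$ has bounded operator norm and $\CC$ is a sum of terms each depending on one row.

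By Lemma~\ref{lem:K}(2), if $X_i\ne0$ then term $i$ of the second sum in~\eqref{eq:E} has second derivative
\[
a_ik(t_i,\gamma_i)|Z_i|^2+O\big(|X_i|(|Z_i|^2+\omega_i^2)\big).
\]
This and the first derivative extend continuously to $X_i=0$, so $E$ is $C^2$.

By Lemma~\ref{lem:K}(1), the third sum has second derivative
\[
\sum a_i\phi(t_i)\phi(\gamma_j)Z_{ij}^2+O\Big(\sum\big(|X_{ij}|Z_{ij}^2+|X_{ij}Z_{ij}|\omega_i+X_{ij}^2\omega_i^2\big)\Big).
\]
The error is $O(\ve|\dot\theta|^2)$ by the Cauchy--Schwarz inequality.

For the last sum, $G$ is symmetric with zero diagonal, $|G_{ij}|\le2\ve+\ve^2$, and its rows have norm $O(\ve)$. Also $\|G\|=O(1)$, $\|\dot G\|=O(\|Z\|)$ and $\|\ddot G\|=O(\|Z\|^2)$. The same estimate gives the second derivative
\[
\tfrac12\sum_{i,j}\pi_i\pi_j\big(\dot G_{ij}^2+G_{ij}\ddot G_{ij}\big)+O(\ve|\dot\theta|^2).
\]
In $\ddot G=2\dot U\dot U^T+\ddot UU^T+U\ddot U^T$, the last two terms contribute $O(\sum|G_{ij}\ddot c_iX_{ji}|)=O(\ve^2\|Z\|^2)$. Since $\|U-I-X\|=O(\ve\|X\|)$ and $\|\dot U-Z\|=O(\ve\|Z\|)$, we may replace $U,\dot U$ by $I+X,Z$. This gives the second derivative of the quartic sum in $\QQ$.

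The other two expansions are exact at $X=0$. They follow by polarizing the first and integrating along the segment from $(a,t,0)$ to $\theta$.
\end{proof}

\subsection{From approximate solutions to minima}
Suppose given a $B$-bounded point $\theta^*$ and $\Lambda^*=(\mu^*,\rho^*)$, with $|\mu^*|\le B$ and $|\rho^*|\le Bd^{-1/2}$. Let $g^*$ and the coefficients of $\QQ$ be evaluated at $\theta^*$. Assume:
\begin{enumerate}
\item[(H1)] $\CC_0(\theta^*)=0$, and each $(a_i^*,t_i^*)$ is a critical point of $F_{\gamma_i}(a,t)+\mu^*am(s_it)$ with Hessian at least $B^{-1}I$.
\item[(H2)] $D^2\QQ(X^*)[Z,Z]\ge B^{-1}\|Z\|^2$ if $Z$ has zero diagonal and $Z^Tg^*=0$.
\end{enumerate}
Define the \emph{residual}
\[
\begin{split}
\res={}&\|\nabla\QQ(X^*)+g^*\rho^{*T}\|+d^{-1/2}|(I+X^*)^Tg^*-\bP(\gamma)|\\
&+\ve(X^*)\|X^*\|+|\rho^*|+d^{-1/2}|\mu^*| .
\end{split}
\]

\begin{prop}\label{prop:cont}
There are $\delta,c,C>0$, depending only on $B$, with the following property. If $\res\le c$ and $d\ge C$, then $\LL$ has exactly one critical point $\hat\theta$ in the ball $|\theta-\theta^*|\le\delta$. It satisfies
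\[
|\hat\theta-\theta^*|+\sqrt d\,|\CC(\hat\theta)-\Lambda^*|\le C\res,
\]
and $\LL(\theta)\ge\LL(\hat\theta)+c|\theta-\hat\theta|^2$ on the ball. The same statements hold for the restriction of $\LL$ to $t=t^*$.
\end{prop}
\begin{proof}
For $\xi\in\real^{d+1}$ put $\Lambda=\Lambda^*+d^{-1/2}\xi$ and
\[
\Psi(\theta,\xi)=\big(\nabla E+D\CC^T\Lambda,\;d^{-1/2}(\CC-\Lambda)\big).
\]
Then $\Psi=(b,0)$ if and only if $\Lambda=\CC(\theta)$ and $\nabla\LL(\theta)=b$. By Lemma~\ref{lem:exp} and (H1), $\Psi(\theta^*,0)=O(\res)$.

Let $H=D^2E+\Lambda\cdot D^2\CC$ and $N=d^{-1/2}D\CC$. Let $H_*$ be the direct sum of $D^2\QQ(X^*)$ and the Hessians in (H1), and let $N_*\dot\theta=d^{-1/2}(D\CC_0(\theta^*)\dot\theta,\,Z^Tg^*)$. On a ball of small radius $\delta_1$ about $(\theta^*,0)$, Lemmas~\ref{lem:K}(3) and~\ref{lem:exp} give, in operator norm,
\begin{equation}\label{eq:DPsi}
\begin{gathered}
D\Psi=\begin{pmatrix}H&N^T\\N&-d^{-1}I\end{pmatrix}=A_*+O\big(\delta_1+\ve(X^*)+d^{-1/2}\big),\\
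A_*=\begin{pmatrix}H_*&N_*^T\\N_*&0\end{pmatrix}.
\end{gathered}
\end{equation}
The operators $H_*,N_*$ are bounded. Also $N_*$ has a bounded right inverse: to attain $(\xi_0,\dots,\xi_d)$, take $\dot t=0$, all $\dot a_i$ equal, and $Z_{ij}=\sqrt d\,g_i^*\xi_j/\sum_{l\ne j}g_l^{*2}$ for $i\ne j$. So every $\dot\theta$ is within $C|N_*\dot\theta|$ of $\ker N_*$, where $H_*\ge B^{-1}$. It follows that $A_*^{-1}$ is bounded, and that $H_*+\Omega N_*^TN_*\ge(2B)^{-1}$ for some constant $\Omega$.

Note that $\ve(X^*)^2\le\res$. Take $\delta_1$, $\res$ and $1/d$ so small that $I-A_*^{-1}D\Psi$ has norm at most $\frac12$ on the ball. By the contraction mapping principle, for $\res$ and $|b|$ small the equation $\Psi=(b,0)$ has exactly one solution in the ball. It is $C^1$ in $b$ and lies within $C(\res+|b|)$ of the centre. Taking $b=0$ gives $\hat\theta$ and the stated estimate.

If $\theta$ is any critical point with $|\theta-\theta^*|\le\delta$, the corresponding $\xi$ satisfies $|N^T\xi|\le|\Psi(\theta,0)|=O(\res+\delta)$. Hence $\xi=O(\res+\delta)$. For $\delta$ and $\res$ small compared with $\delta_1$ this forces $\theta=\hat\theta$.

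Finally, let $\hat\Lambda=\CC(\hat\theta)$. For $d\ge\Omega$,
\[
\LL\ge E+\hat\Lambda\cdot\CC-\tfrac12|\hat\Lambda|^2+\tfrac{\Omega}{2d}|\CC-\hat\Lambda|^2,
\]
with equality at $\hat\theta$, where the right side is critical. On the ball $|\CC-\hat\Lambda|=O(\sqrt d)$, so the right side has Hessian $H+\Omega N^TN+O(d^{-1/2})$. By~\eqref{eq:DPsi} this is at least $(4B)^{-1}$ if the constants were chosen small enough. This proves quadratic growth. The right inverse did not use $\dot t$, so the proof also applies with $t$ fixed.
\end{proof}

\section{Existence of spurious minima in networks with bias}\label{sec:exist}
\subsection{The limiting problem}
When $\gamma=t=0$ and all $a_i=1$, we have $g=s/2$ and
\begin{equation}\label{eq:Q0}
\QQ(X)=\tfrac{1-\kappa}8\|X\|^2+\tfrac\kappa{16}\|X+X^T+XX^T\|^2 .
\end{equation}
We seek a minimum of $\QQ$ subject to $(I+X)^Ts=(1,\dots,1)^T$. Define $\vt\in(0,\pi]$ by $\cos\vt=1-2\alpha$.

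\begin{lemma}\label{lem:y}
The equations
\begin{equation}\label{eq:y}
\begin{gathered}
(\omega+\kappa)y_1=(1-\kappa)\sin\vt,\qquad \omega y_2=(1-\kappa)\cos\vt,\\
\omega=1-2\kappa+\kappa(y_1^2+y_2^2)
\end{gathered}
\end{equation}
have a unique solution with $\omega\ge0$, except that $y_2$ may have either sign if $\vt=\pi/2$. It satisfies $y_1^2+y_2^2\le1$, $y_2^2\ge(\kappa^2+\kappa-1)/\kappa^2>0$ and, for $\vt<\pi$,
\[
0<\frac{y_1}{\sin\vt}<1,\quad \frac{y_1}{\sin\vt}=1-\kappa+O(\sin^2\vt),\quad y_2=\cos\vt+O(\sin^2\vt).
\]
\end{lemma}
\begin{proof}
If $\omega\ge0$ then $0\le y_1\le\frac{1-\kappa}{\kappa}\sin\vt$, and the third equation gives the lower bound for $y_2^2$. If $\vt=\pi/2$, this forces $\omega=0$, which determines $y_1$ and $y_2^2$. Otherwise $\omega>0$, and eliminating $y_1,y_2$ gives $\omega=f(\omega)$, where $f$ is decreasing and $f(0+)=\infty$. So there is a unique solution. Since $1-\kappa-\sin^2\vt\le f(1-\kappa)\le1-\kappa$, it satisfies $0\le1-\kappa-\omega\le\sin^2\vt$. The remaining claims follow from~\eqref{eq:y}.
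\end{proof}

For $\vt=\pi/2$ we choose $y_2<0$, although the next lemma holds for both signs. Define unit vectors
\[
e=\frac{(1,\dots,1)^T}{\sqrt d},\quad \hat s=\frac s{\sqrt d},\quad e'=\frac{e\cos\vt-\hat s}{\sin\vt},\quad n=e\sin\vt+e'\cos\vt .
\]
Then $\{e,e'\}$ and $\{\hat s,n\}$ are orthonormal bases of the same plane. Put $y=y_1e+y_2e'$ and
\begin{gather*}
X^\circ=\hat s(e-\hat s)^T+n(y-n)^T,\qquad U^\circ=I+X^\circ,\\
q=(1-\kappa)(e-\hat s)+\kappa y_1y,\qquad \rho^\circ=-q/(2\sqrt d).
\end{gather*}
If $\alpha=1$, all terms containing $n$ or $e'$ are omitted, here and below.

\begin{lemma}\label{lem:limit}
With $\QQ$ as in~\eqref{eq:Q0} and absolute constants:
\begin{enumerate}
\item $U^{\circ T}\hat s=e$ and $\nabla\QQ(X^\circ)+\frac12s\rho^{\circ T}=0$.
\item $D^2\QQ(X^\circ)[Z,Z]\ge c\|Z\|^2$ for all $Z$ with $Z^Ts=0$.
\item $\|X^\circ\|$ and $|q|$ are $O(\sqrt\alpha)$. The entries of $X^\circ$ are $O(1/d)$, and its diagonal part has norm $O(\sqrt{\alpha/d})$.
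\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U^\circ$. Then $U^T\hat s=e$, $U^Tn=y$, and $U$ is the identity on the complement of the plane. Hence
\begin{equation}\label{eq:G}
UU^T-I=y_1(\hat sn^T+n\hat s^T)+(|y|^2-1)nn^T .
\end{equation}
The transpose of $4\nabla\QQ=(1-\kappa)X^\circ+\kappa(UU^T-I)U$ vanishes on the complement and sends $\hat s$ to $q$. It sends $n$ to $(1-\kappa)(y-n)+\kappa(y_1e+(|y|^2-1)y)$, which is zero by~\eqref{eq:y}. This proves (1).

For (2), write $Z=nz^T+Z'$ with $z=Z^Tn$. By~\eqref{eq:G},
\[
4D^2\QQ[Z,Z]=\omega|z|^2+(1-\kappa)\|Z'\|^2+\tfrac\kappa2\|UZ^T+ZU^T\|^2 .
\]
Now $UZ^T+ZU^T=(Uz)n^T+n(Uz)^T+O(\|Z'\|)$, and the first two terms together have norm at least $|Uz|$. Since $|\det U|=|y_2|$ is bounded below, $|Uz|\ge c|z|$. So the last two terms of the display control both $\|Z'\|^2$ and $|z|^2$.

For (3), use Lemma~\ref{lem:y} and
\[
dX^\circ_{ij}=s_i(1-s_j)+(1-s_i\cos\vt)\Big[\frac{y_1}{\sin\vt}-1+\frac{y_2-\cos\vt}{\sin^2\vt}(\cos\vt-s_j)\Big].
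\]
This is bounded, and is $O(\alpha)$ if $s_i=s_j=1$.
\end{proof}

\subsection{The existence theorem}
\begin{thm}\label{thm:exist}
For every $B$ there are $c,C>0$ with the following property. Let $d\ge C$, $\|\gamma\|_\infty\le B$ and $J\ne\emptyset$, and suppose that
\[
\min\{p/d,\ \|\gamma\|_\infty\}\le c .
\]
Then $\LL$ has a local minimum $\mm_J=(\WW,\beta)$ such that:
\begin{enumerate}
\item All $d(d+1)$ eigenvalues of the Hessian at $\mm_J$ are at least $c$.
\item $cD\le\LL(\mm_J)\le CD$, where $D=\big(p+(\sum_{j\in J}\gamma_j)^2\big)/d$.
\item $|(\ww^i,\beta_i)-s_i(\vv^i,\gamma_i)|\le\frac14$ for all $i$, and $\mm_J$ is fixed by every element of $\Delta S_d$ that preserves $J$ and $\gamma$.
\end{enumerate}
In particular, if $\|\gamma\|_\infty\le c$ there are $2^d-1$ non-degenerate spurious minima, no two of which differ by a permutation of the neurons.
\end{thm}
\begin{proof}
\emph{Norms and biases.} By Lemma~\ref{lem:K}(3) and the implicit function theorem, for $|\mu|$ below a constant the function $F_{\gamma_i}+\mu am(s_it)$ has a critical point $(1,\gamma_i)+O(\mu)$ with Hessian $H_i\ge c$. Let $f_i$ be the gradient of $am(s_it)$ there, so that $|f_i|\ge c$. Along these curves,
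\[
\frac{d\CC_0}{d\mu}=-\sum_if_i^TH_i^{-1}f_i\le-cd .
\]
At $\mu=0$, $\CC_0$ equals $\Sigma=\sum_{j\in J}\gamma_j$, and $|\Sigma|/d\le\alpha\|\gamma\|_\infty$ is small. So $\CC_0$ vanishes at some $\mu^*=O(|\Sigma|/d)$. This defines $a^*,t^*$ satisfying (H1).

\emph{Case 1: $\alpha\le\alpha_1$, a small constant.} Take $X^*=0$ and $\rho^*=0$. The $j$th entry of $g^*-\bP(\gamma)$ is $(s_j-1)/2+O(\alpha)$, so $\res=O(\sqrt\alpha)$. At $a_i=1$, $t_i=\gamma_i$,
\begin{align*}
D^2\QQ(0)[Z,Z]&=\sum k(\gamma_i,\gamma_i)Z_{ij}^2+\sum\phi(\gamma_i)\phi(\gamma_j)Z_{ij}Z_{ji}\\
&\ge\sum\big(k(\gamma_i,\gamma_i)-\phi(\gamma_i)^2\big)Z_{ij}^2=\sum\|\dot h_{\gamma_i}\|^2Z_{ij}^2 .
\end{align*}
Passing to $a^*,t^*$ changes the coefficients by $O(\alpha)$, so (H2) holds.

\emph{Case 2: $\alpha>\alpha_1$.} Taking $c<\alpha_1$, we have $\|\gamma\|_\infty\le c$. Let $X^*$ be the off-diagonal part of $X^\circ$ and let $\rho^*=\rho^\circ$. The coefficients of $\QQ$ and the entries of $g^*$ and $\bP(\gamma)$ are within $O(\|\gamma\|_\infty)$ of their values for $\gamma=0$. In particular, $Z^Tg^*=0$ implies $|Z^T\hat s|=O(\|\gamma\|_\infty\|Z\|)$. So Lemma~\ref{lem:limit} gives (H2) and
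\begin{equation}\label{eq:res}
\res=O\big(\|\gamma\|_\infty+\sqrt{\alpha/d}\,\big).
\end{equation}

In both cases Proposition~\ref{prop:cont} gives a minimum $\hat\theta$, which defines $\mm_J$. The map $\theta\mapsto(\WW,\beta)$ acts row by row, and its derivative and the inverse of its derivative are bounded. So quadratic growth gives (1). The distance in (3) is $O(|\mu^*|+\ve(X^*)+\res)$, and the symmetry follows from uniqueness.

\emph{The loss.} Let $\theta_J$ be the point with all $a_i=1$, $t=\gamma$ and $X=0$. In both cases $\res=O(\sqrt\alpha)$, so $|\hat\theta-\theta_J|^2$ and $|\CC(\hat\theta)|^2$ are $O(D)$. At $\hat\theta$ we have $\QQ(X)\ge c\|X\|^2$. In Case 1 this holds because $X$ is small, and in Case 2 because the coefficients of the first sum in $\QQ$ are near $\nu$. By Lemmas~\ref{lem:K}(3) and~\ref{lem:exp}, $E(\hat\theta)$ lies between two positive multiples of $|\hat\theta-\theta_J|^2$. This gives the upper bound in (2). Since $|\CC(\theta_J)|^2=dD$ and $D\CC=O(\sqrt d)$,
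\[
\sqrt D\le C|\hat\theta-\theta_J|+d^{-1/2}|\CC(\hat\theta)|\le C'\LL(\hat\theta)^{1/2},
\]
which is the lower bound.
\end{proof}

\begin{rem}\label{rem:same}
If $\gamma=0$, the construction of Case 2 and the estimate~\eqref{eq:res} are valid for every $\alpha$. For $\alpha\le\alpha_1$ the resulting critical point is within $O(\sqrt\alpha)$ of $\theta_J$. Taking $\alpha_1$ small, it is the point of Case 1, by uniqueness.
\end{rem}

\section{Adding bias to the student decreases the loss}\label{sec:gain}
In this section $\gamma=0$ and all constants are absolute. With $y_1,y_2$ as in Lemma~\ref{lem:y}, define functions of $\alpha$ by
\begin{align*}
P_0&=(1-\kappa)\big[(y_1-\sin\vt)^2+(y_2-\cos\vt)^2\big]+\kappa(y_1^2+y_2^2-1)^2,\\
P_1&=2(1-\kappa)\alpha+\kappa y_1^2,\qquad P=P_1+P_0/(2\kappa),\\
Q&=(1-\kappa)\big[(1+y_2)\sin\vt-y_1\cos\vt\big].
\end{align*}
Then $e\cdot q=P_1$ and, by~\eqref{eq:y}, $y\cdot q=Q$. By Lemma~\ref{lem:y}, $P\asymp\alpha$, and $Q\sim(1-\kappa^2)\sin\vt$ as $\alpha\to0$. Hence $P^2+Q^2\asymp\alpha$ on $(0,1]$.

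\begin{thm}\label{thm:gain}
Let $\gamma=0$ and $d$ be sufficiently large. For every $J\ne\emptyset$, the bias free loss has a non-degenerate spurious minimum $\WW_J$ with $|(\WW_J,0)-\mm_J|=O(\sqrt p/d)$. The gradient flow of $\LL$ starting at $(\WW_J,0)$ converges to $\mm_J$. Uniformly in $J$, the difference $\Delta_J=\LL(\WW_J,0)-\LL(\mm_J)$ satisfies
\[
\Delta_J=\frac{\kappa}{8(1-\kappa)d}\Big(\frac{\kappa P^2}{1+\kappa}+Q^2\Big)\big(1+O(d^{-1/2})\big)\asymp\frac p{d^2}.
\]
In particular $\Delta_J>0$. The reversed rows of $\mm_J$ have normalized bias
\[
\bb_i=\frac{\sqrt\kappa}{(1-\kappa)d}\Big(Q\cot\frac\vt2-\frac{\kappa P}{1+\kappa}\Big)+O(d^{-3/2}).
\]
\end{thm}
\begin{proof}
Use the data of Remark~\ref{rem:same}, for which $a_i^*=1$, $t^*=0$, $\mu^*=0$ and $\res=O(\sqrt{\alpha/d})$. Proposition~\ref{prop:cont} with $t=0$ gives the bias free minimum $\theta^0$, which defines $\WW_J$. At $\theta^0$, with $(\mu,\rho)=\CC(\theta^0)$,
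\begin{equation}\label{eq:close}
|a-a^*|+\|X-X^\circ\|+\|U-U^\circ\|+\sqrt d\,|\rho-\rho^\circ|=O(\sqrt{\alpha/d}),
\end{equation}
and $\ve(X)=O(d^{-1/2})$.

\emph{The mean $\mu$.} Sum the equations $\partial\LL/\partial a_i=0$ given by~\eqref{eq:at}. Using Lemma~\ref{lem:K} and $\phi_0\sum(a_i-1)=\mu$,
\[
\Big(d\phi_0+\frac\nu{\phi_0}\Big)\mu+\frac12s^TU\rho+\frac{1-\kappa}8\|X\|^2+\frac\kappa8\|G\|^2=O(\alpha d^{-1/2}).
\]
By~\eqref{eq:close} and~\eqref{eq:G}, up to $O(\sqrt{\alpha/d})$ the second term is $-P_1/4$ and the last two terms on the left add up to $P_1/4+P_0/8$. Therefore
\[
\mu=-P_0/(8\phi_0d)+O(\sqrt\alpha\,d^{-3/2}).
\]

\emph{The gradient at $\theta^0$.} Replace the coordinates $t_i$ by $\bb_i=s_it_i$. Only the $\bb$-components of $b=\nabla\LL(\theta^0)$ can be non-zero. Since $h_0$ is even and $\dot h_0$ is odd, $\partial E/\partial t_i=0$ at $t=0$. So $b_i=-a_i(\mu/2+\phi_0s_i(U\rho)_i)$. Now $U^\circ\rho^\circ=-(P_1\hat s+Qn)/(2\sqrt d)$ and $s_in_i=-e_i'$. Hence
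\begin{equation}\label{eq:b}
b=\frac{\phi_0}{2\sqrt d}(Pe-Qe')+O(\sqrt\alpha/d),\qquad |b|\asymp\sqrt{\alpha/d}.
\end{equation}

\emph{The response to $b$.} In the notation of the proof of Proposition~\ref{prop:cont}, solve $\Psi(\theta_\tau,\xi_\tau)=(\tau b,0)$ for $0\le\tau\le1$. This is a $C^1$ path from $\hat\theta$ to $\theta^0$ along which $\nabla\LL=\tau b$. It stays within $O(d^{-1/2})$ of $(\theta^*,0)$, so $D\Psi=A_*+O(d^{-1/2})$ along it, by~\eqref{eq:DPsi}.

The operator $A_*$ is the direct sum of a block acting on $(a,\bb,\xi_0)$ and a block acting on the other variables. In the first block $H_*=\nu I$, and $N_*$ is the inner product with $(\phi_0e,-e/2)$, a vector of squared norm $(1+\kappa)/4$. Let $\Pi$ be the orthogonal projection onto its complement. Then
\[
\frac{d\theta_\tau}{d\tau}=\nu^{-1}\Pi b+O(d^{-1/2}|b|),
\]
and the $\bb$-component of $\Pi b$ is $b-(e\cdot b)e/(1+\kappa)$. Integrating,
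\[
\Delta_J=\int_0^1\tau\,b\cdot\frac{d\theta_\tau}{d\tau}\,d\tau=\frac1{2\nu}\Big(|b|^2-\frac{(e\cdot b)^2}{1+\kappa}\Big)+O(d^{-1/2}|b|^2),
\]
and at $\hat\theta$,
\[
\bb=-\frac1\nu\Big(b-\frac{(e\cdot b)e}{1+\kappa}\Big)+O(\sqrt\alpha/d).
\]
Substituting~\eqref{eq:b} gives both formulas. For the second, note that $e_i'=d^{-1/2}\cot(\vt/2)$ on $J$, and that the $p$ entries of $\bb$ indexed by $J$ are equal. Each therefore has error $O(\sqrt{\alpha/p}/d)=O(d^{-3/2})$.

Finally, $\Delta_J<c\delta^2$ for large $d$. By quadratic growth the gradient trajectory from $\theta^0$ cannot leave the ball of Proposition~\ref{prop:cont}. It converges to the only critical point there.
\end{proof}

\begin{exams}
(1) \emph{Type II.} If $p$ is fixed then, for $i\in J$,
\[
\Delta_J\sim\frac{(\pi-2)(\pi+2)^2}{\pi^4}\,\frac p{d^2},\qquad \bb_i\sim\frac{2\sqrt\kappa(1+\kappa)}d .
\]
The constants are $0.30981\ldots$ and $2.61166\ldots$\\
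(2) \emph{Types I and A.} If $d-p$ is fixed, then $P\to2(1-\kappa)$ and $Q\to0$. So, for $i\in J$,
\[
\Delta_J\sim\frac{2(\pi-2)}{\pi^2(\pi+2)}\,\frac1d,\qquad \bb_i\sim-\frac{2\kappa^{3/2}}{1+\kappa}\,\frac1d .
\]
The constants are $0.04499\ldots$ and $-0.62072\ldots$ All four agree with the values computed in~\cite[\S 15]{F}.\\
(3) If $d=2p$, then~\eqref{eq:b} gives $d\,b_i\to\phi_0(P\pm Q)/2$. These limits are $0.2119\ldots$ and $0.1135\ldots$, as computed in~\cite[\S 14]{F}.
\end{exams}

\section{Fractional power series}\label{sec:fps}
From now on the teacher biases have a common value, denoted $\gamma$. By Theorem~\ref{thm:exist}(3), $\mm_J$ has isotropy $\Delta(S_{d-p}\times S_p)$.

\begin{thm}\label{thm:fps}
Fix $\gamma,p_0\in\real$ and $\alpha_0\in[0,1]$ with $\alpha_0\gamma=0$. Let $d$ run through an infinite set of integers for which $p=\alpha_0d+p_0\in\{1,\dots,d\}$. For large $d$, the entries of $\mm_J$ and the loss $\LL(\mm_J)$ are given by convergent power series in $d^{-1/2}$.
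\end{thm}
\begin{proof}
Let $\eta=d^{-1/2}$. We look for a critical point with
\[
(a_i-1,\ t_i-\gamma,\ X_{ij},\ \mu,\ \rho_j)=\eta^2(A_i,\ T_i,\ Y_{ij},\ M,\ R_j),
\]
where the unknowns depend only on the signs $s_i,s_j$. Call the vector of these eleven unknowns $\mathbf z$. The equations are $\CC(\theta)=(\mu,\rho)$ and the vanishing of the derivatives in~\eqref{eq:at} and~\eqref{eq:X}, the latter divided by $\eta^2$.

A sum over an index is $\eta^{-2}$ times a sum over the two signs, with weights polynomial in $\eta^2$. The weights tend to $1-\alpha_0$ and $\alpha_0$, and we write $\langle\cdot\rangle$ for the limiting average. So $\eta$ can be treated as a real variable. If a sign occurs fewer than twice, some unknowns are superfluous. They enter the genuine equations with multiplicity zero, so a solution of all eleven equations still gives a critical point.

\emph{Analyticity.} The quantities $\ell_i^2=|X_i|^2$, $1-c_i$, $G_{ij}$ and $(U\rho)_i$ are $\eta^2$ times analytic functions of $(\mathbf z,\eta)$. Also $\CC_0=p\gamma+\sum_i(a_im(s_it_i)-m(s_i\gamma))$ is analytic, because $p\gamma=p_0\gamma$. Expand $K,K_t,K_r$ at $(c_i;t_i,\gamma)$ by Proposition~\ref{prop:blow}. The equations are then analytic at $\eta=0$, except for analytic multiples of
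\begin{equation}\label{eq:sing}
\ell_i\psi_0,\quad\eta^{-2}\ell_i^2\psi_1,\quad\eta^{-2}\ell_i^2\psi_2,\qquad\text{evaluated at }(\ell_i,\eta^2T_i/\ell_i).
\end{equation}
Near a point where $\langle Y_{ij}^2\rangle_j\ne0$, $\ell_i$ is $\eta$ times a positive analytic function, so these terms are analytic as well. We will see that this covers every case except $\alpha_0=0$, $s_i=1$. In that \emph{exceptional} case, omit the terms~\eqref{eq:sing} for the moment. Denote the resulting system by $\mathcal F(\mathbf z,\eta)=0$.

\emph{The equations at $\eta=0$.} Put $\varphi=\phi(\gamma)$, $k=k(\gamma,\gamma)$, $g_i=s_i\bP(s_i\gamma)$, $f_i=(m(s_i\gamma),-g_i)^T$ and $\Gamma_{ij}=Y_{ij}+Y_{ji}+\langle Y_{il}Y_{jl}\rangle_l$. Let $H$ be the Hessian of $F_\gamma$ at $(1,\gamma)$. The equations become
\begin{gather}
g_iR_j+(k-\varphi^2)Y_{ij}+\varphi^2\big(\Gamma_{ij}+\langle\Gamma_{il}Y_{lj}\rangle_l\big)=0,\label{eq:L1}\\
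\langle g_iY_{ij}\rangle_i=(1-s_j)/2,\label{eq:L2}\\
H(A_i,T_i)^T+Mf_i=\mathcal P_i(Y,R),\qquad\langle f_i\cdot(A_i,T_i)\rangle_i=-p_0\gamma,\label{eq:L3}
\end{gather}
where the $\mathcal P_i$ are polynomials. Since $H$ is positive definite and $f_i\neq0$, \eqref{eq:L3} is an invertible linear system for $(A,T,M)$. It remains to find a non-degenerate solution of (\ref{eq:L1},\ref{eq:L2}).

Suppose $0<\alpha_0<1$, so that $\gamma=0$. Then (\ref{eq:L1},\ref{eq:L2}) are the equations of Lemma~\ref{lem:limit}(1) for matrices that are constant on blocks. They are solved by the values of $dX^\circ,d\rho^\circ$ at $\alpha=\alpha_0$. (If $\alpha_0=\frac12$, take the sign that $y_2$ has along the family.) The solution is non-degenerate by Lemma~\ref{lem:limit}(2). Moreover
\[
\langle Y_{ij}\rangle_j=s_i-1+(1-s_i\cos\vt)\,y_1/\sin\vt\ne0
\]
for both signs, by Lemma~\ref{lem:y}.

Suppose $\alpha_0\in\{0,1\}$. Let $\mathsf b$ be the sign of weight one and $\mathsf o$ the other sign. Equation~\eqref{eq:L2} determines $Y_{\mathsf{bb}}$ and $Y_{\mathsf{bo}}$, and gives $1+Y_{\mathsf{bb}}=\pm1$. Equations~\eqref{eq:L1} with indices $\mathsf{bb},\mathsf{ob},\mathsf{bo},\mathsf{oo}$ then determine $R_{\mathsf b},Y_{\mathsf{ob}},R_{\mathsf o},Y_{\mathsf{oo}}$ in turn. Each is linear in the new unknown, with coefficient $g_{\mathsf b}$, $k$, $g_{\mathsf b}$, $k+\varphi^2$ respectively. So the solution is non-degenerate. We find
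\begin{align*}
\alpha_0=0:&\quad Y_{++}=0,\quad Y_{+-}=1/\bP(\gamma),\quad Y_{-+}=-\varphi^2/(k\bP(\gamma)),\\
\alpha_0=1:&\quad Y_{--}=-2,\quad Y_{-+}=0,\quad Y_{+-}=2(1-\kappa).
\end{align*}
Thus $\langle Y_{ij}^2\rangle_j\ne0$ outside the exceptional case. In all cases $\mathcal F$ is analytic near a zero $(\mathbf z^0,0)$ at which $D_{\mathbf z}\mathcal F$ is invertible.

\emph{Restoring the omitted terms.} Substitute $\mathbf z=\mathbf z^0+\eta\tilde{\mathbf z}$. In the exceptional case $p_0\ge1$ and
\[
\ell_+^2=\eta^4\big[(1-(p_0+1)\eta^2)\tilde Y_{++}^2+p_0Y_{+-}^2\big].
\]
Near any real point $(\tilde{\mathbf z},0)$, $\ell_+$ is therefore $\eta^2$ times a positive analytic function. So the omitted terms are $\eta^2$ times analytic functions of $(\tilde{\mathbf z},\eta)$. In every case the full system, divided by $\eta$, is analytic. At $\eta=0$ it reduces to
\[
D_{\mathbf z}\mathcal F(\mathbf z^0,0)\tilde{\mathbf z}+\partial_\eta\mathcal F(\mathbf z^0,0)=0 .
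\]
The analytic implicit function theorem gives an analytic solution $\mathbf z(\eta)$.

The distance of the resulting critical point from the point $\theta^*$ of Theorem~\ref{thm:exist} tends to zero. Indeed, at both points all $a_i-1$ and $t_i-\gamma$ are $O(1/d)$, and on blocks of positive limiting weight $dX$ and $dX^*$ have the same limit. On the other blocks both are bounded. By uniqueness the critical point is $\mm_J$. Along the solution, \eqref{eq:E} shows that the loss is meromorphic in $\eta$. It is bounded by Theorem~\ref{thm:exist}(2), and so is analytic.
\end{proof}

\section{Isotropy $\Delta S_d$: annihilation by teacher bias}\label{sec:A}
We now reverse all rows and allow any common teacher bias $\gamma$.

\begin{Def}
A \emph{type A family} is a sequence of critical points fixed by $\Delta S_d$, with $d\to\infty$, such that $\bb_1$ converges and $|\ww^1+a\vv^1|\to0$ for some $a>0$.
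\end{Def}

The function $m/\Phi$ decreases strictly from $\infty$ to $0$. The function $m/\bP$ is also strictly decreasing, its derivative at $\gamma$ being $-\operatorname{Var}(\zeta\mid\zeta>\gamma)$. So the equation
\[
m(\tau)/\Phi(\tau)=m(\gamma)/\bP(\gamma)
\]
defines a strictly increasing function $\tau=\tau(\gamma)$ with $\tau(0)=0$. The Mills ratio $\MM=\bP/\phi$ decreases strictly to $0$, and $\MM(0)^2=\pi/2$. Hence there is a unique $\gamma_*>0$ with
\[
\MM(\gamma_*)\MM(\tau(\gamma_*))=1 .
\]
Numerically, $\gamma_*\approx0.513$.

\begin{lemma}\label{lem:1d}
Consider triples $(a,t,\mu)$ such that $am(-t)=m(\gamma)$ and $(a,t)$ is a critical point of $F_\gamma+\mu am(-t)$.
\begin{enumerate}
\item If $\gamma\ge0$ there is exactly one. It has $t=-\tau(\gamma)$ and $a=\bP(\gamma)/\Phi(\tau(\gamma))$, and the Hessian in $(a,t)$ is positive definite.
\item If $\gamma<0$, every such triple has $t>0$.
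\end{enumerate}
\end{lemma}
\begin{proof}
Let $\RR=ah_t-h_\gamma+\mu$, so that $\EE\RR=\mu$ and $\EE\RR\zeta=0$. By~\eqref{eq:split}, the derivatives of $F_\gamma+\mu am(-t)$ are $\EE\RR\sigma(t-\zeta)$ and $a\EE\RR1_{\zeta<t}$. So $(a,t)$ is critical exactly when $\RR$ is orthogonal to affine functions on $(-\infty,t)$. To the left of $t$ and $\gamma$, the slope of $\RR$ is $\bP(\gamma)-a\bP(t)$. Since $a=m(\gamma)/m(-t)$, this slope has the sign of $t+\tau(\gamma)$.

Suppose $t\le\gamma$. Then $\RR$ is affine on $(-\infty,t)$, and the condition is that it vanishes there. This determines $t=-\tau(\gamma)$, $a$ and $\mu$. It is consistent with $t\le\gamma$ exactly when $\gamma\ge0$. At any critical point the Hessian is the Gram matrix of $h_t$ and $a\dot h_t$, with $a\phi(t)\RR(t)$ added to the $tt$ entry. Here $\RR(t)=0$, so it is positive definite.

Suppose $t>\gamma$. It suffices to show that $t>0>\gamma$. On $(-\infty,t)$ the function $\RR$ is concave and not affine, and by orthogonality it changes sign twice. So its initial slope is positive and $\RR(t)<0$. Thus $t>\max\{\gamma,-\tau(\gamma)\}\ge0$. On $(t,\infty)$, $\RR$ is affine and orthogonal to $\zeta$. It must therefore cross zero upwards at some $y_0>t$, and
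\[
\mu=\EE\RR1_{\zeta>t}=-y_0^{-1}\EE\big[\RR\cdot(\zeta-y_0)1_{\zeta>t}\big]<0 .
\]
The function $f(y)=a\sigma(t-y)-\sigma(\gamma-y)$ vanishes for $y>t$. By~\eqref{eq:split} it differs from $\RR-\mu-\gamma$ by a multiple of $y$. Computing $\EE\RR f$ in two ways gives $\EE\RR^21_{\zeta<t}=\EE\RR^2-\mu^2-\mu\gamma$. Hence
\[
\mu\gamma=\EE\RR^21_{\zeta>t}-(\EE\RR1_{\zeta>t})^2>0,
\]
and so $\gamma<0$.
\end{proof}

\begin{thm}\label{thm:A}
Let the teacher biases have the common value $\gamma$.
\begin{enumerate}
\item If $\gamma>0$ there is a type A family, defined for all large $d$, along which
\[
\bb_i\to\tau(\gamma),\qquad|\ww^i|\to\bP(\gamma)/\Phi(\tau(\gamma)),
\]
and $\LL/d$ has a positive limit. Its entries are not all given by convergent power series in $d^{-1/n}$, for any $n$.
\item If $0<\gamma<\gamma_*$, this family consists of non-degenerate spurious minima for large $d$.
\item If $\gamma>\gamma_*$ or $\gamma\le-2/3$, then along every type A family the Hessian has at least $(d-1)(d-2)/2$ negative eigenvalues for large $d$.
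\end{enumerate}
\end{thm}
\begin{proof}
When all rows have the same $(a,t)$, and $t,\gamma$ have opposite signs,
\begin{equation}\label{eq:QA}
\begin{gathered}
\QQ(X)=\tfrac12\lambda\|X\|^2+\tfrac14a^2\phi(t)^2\|X+X^T+XX^T\|^2,\\
\lambda=a\phi(t)\phi(\gamma)\big(\MM(|t|)\MM(|\gamma|)-1\big).
\end{gathered}
\end{equation}

\emph{Existence and (2).} Take $(a^*,t^*,\mu^*)$ from Lemma~\ref{lem:1d}(1). All entries of $g^*$ equal $g_1^*=-a^*\Phi(t^*)$. Let $X'=(\bP(\gamma)/g_1^*-1)ee^T$, so that all entries of $(I+X')^Tg^*$ equal $\bP(\gamma)$. The gradient $\nabla\QQ(X')$ is a multiple of $ee^T$, so it equals $-g^*\rho^{*T}$ for some $\rho^*$ of norm $O(d^{-1/2})$. With $X^*$ the off-diagonal part of $X'$, (H1) holds and $\res=O(d^{-1/2})$.

The map $\Psi$ and the right inverse in the proof of Proposition~\ref{prop:cont} are equivariant. That proof therefore applies on the fixed point space of $\Delta S_d$, where (H2) is vacuous: an invariant $Z$ with zero diagonal and $Z^Te=0$ is zero. We obtain a symmetric critical point of $\LL$ within $O(d^{-1/2})$ of $\theta^*$. This gives the stated limits, and Lemma~\ref{lem:exp} gives $\LL/d\to F_\gamma(a^*,t^*)$. The limit is positive because $t^*\ne\gamma$.

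If $Z^Te=0$, then $ZZ^T$ is orthogonal to $X'+X'^T+X'X'^T$, which is a multiple of $ee^T$. So $D^2\QQ(X')[Z,Z]\ge\lambda\|Z\|^2$. For $\gamma<\gamma_*$ we have $\lambda>0$. Then (H2) holds on the whole space, and Proposition~\ref{prop:cont} gives (2).

\emph{There is no convergent series.} Along the family $t<\gamma$, with $\gamma-t$ bounded below, and $0<1-c_1=O(1/d)$. By Taylor's formula,
\[
K(c_1;t,\gamma)=K(1;t,\gamma)-(1-c_1)k(t,\gamma)+\int_{c_1}^1(u-c_1)\varphi_u\,du .
\]
The first two terms are analytic on $t<\gamma$. By~\eqref{eq:kernel}, the integral is positive and $O(e^{-cd})$. Suppose the entries were convergent series in $d^{-1/n}$. By~\eqref{eq:at}, the equation $\partial\LL/\partial a_1=0$ would express this integral as a function of $d^{-1/n}$ that is meromorphic at $0$. Such a function cannot be both non-zero and exponentially small.

\emph{Proof of (3).} Take any type A family. Write $a,t,g$ for the common values of $a_i,t_i,g_i$, and let $x=X_{12}$ and $\chi=c_1+(d-1)x$. Then $dx^2\to0$, $G_{12}=2c_1x+(d-2)x^2\to0$ and $\rho_1=g\chi-\bP(\gamma)$. Equation~\eqref{eq:X} reads
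\[
(c_1-x)\big[g\rho_1+a^2K_r(G_{12};t,t)\chi\big]=a\big[c_1K_r(x;t,\gamma)-xK_r(c_1;t,\gamma)\big].
\]
The right side is $O(|x|)$. So $(g^2+o(1))\chi=O(1)$ and $\chi$ is bounded. It follows in turn that $x$, $G_{12}$ and $\rho_1$ are $O(1/d)$.

Lemma~\ref{lem:exp} now applies with $\ve=O(d^{-1/2})$, and shows that the gradient of $F_\gamma+\mu am(-t)$ in $(a,t)$ tends to zero. Its first component shows that $\mu=d(am(-t)-m(\gamma))$ converges. So the limit of $(a,t,\mu)$ is a triple as in Lemma~\ref{lem:1d}. If $\gamma>\gamma_*$, the limit of $\lambda$ in~\eqref{eq:QA} is negative by part (1) of that lemma. If $\gamma\le-2/3$ it is negative by part (2), since $\MM(0)\MM(2/3)<1.254\times0.791<1$.

Let $Z$ be antisymmetric with $Ze=0$. These matrices form a space of dimension $(d-1)(d-2)/2$. For $\dot\theta=(0,0,Z)$ we have $X_i\cdot Z_i=0$ and $Z^Te=0$, so $D\CC[\dot\theta]=0$. Also $\CC_0$ does not depend on $X$, and $|\CC_1|=O(d^{-1/2})$. Since $XZ^T=-xZ^T$, the derivative of $X+X^T+XX^T$ along $Z$ vanishes. The inner product of $X+X^T+XX^T$ with $ZZ^T$ is $(x^2-2x)\|Z\|^2$. By Lemma~\ref{lem:exp} and~\eqref{eq:QA},
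\[
D^2\LL[\dot\theta,\dot\theta]=\big(\lambda+O(d^{-1/2})\big)\|Z\|^2,
\]
which is negative definite for large $d$.
\end{proof}

\begin{rem}
The unstable directions in (3) form the exterior square of the standard representation of $S_d$. They are transverse to the fixed point space. So Newton's method on the fixed point space, as used in~\cite{F}, would not detect the change at $\gamma_*$.
\end{rem}

\end{document}
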